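# A short proof and a correction of the correspondence between polynomial minimizers and cliques of {1, r}-hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Peng and Yao extended the theorems of Motzkin–Straus and Rota Bulò–Pelillo to $\{1,r\}$-hypergraphs. They stated that the local (global) minimizers of a polynomial with parameters $\alpha,\beta,\tau$ on the standard simplex are exactly the characteristic vectors of maximal (maximum) cliques, provided that $\tau>0$, $\alpha\ge\tau r$ and $\beta\ge\tau r(r-1)$, the last inequality being strict for $r=2$. In this paper, under the same hypotheses, we give a short proof of the global correspondence and of the fact that every maximal clique gives a strict local minimizer. The remaining implication, that every local minimizer comes from a maximal clique, is false as stated. We prove that it holds for all $\{1,r\}$-hypergraphs if and only if $\beta\le(r-1)!\,\alpha$, and we determine all the exceptional minimizers. The main step is an average over three perturbations, which replaces the case analysis of the earlier proof.

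**Keywords** Non-uniform hypergraph · Maximal clique · Motzkin–Straus theorem · Polynomial optimization

## 1 Introduction and main results

All hypergraphs below have vertex set $[n]=\{1,\dots,n\}$, and $r\ge2$ is an integer. An *$r$-graph* has only edges of size $r$, and a *$\{1,r\}$-hypergraph* is one whose edge sizes are $1$ and $r$. For either kind of hypergraph $H$, we write $\overline H^r$ for the family of $r$-subsets of $[n]$ that are not edges, and call its members *missing $r$-sets*. For a $\{1,r\}$-hypergraph we also put
$$A=\{i\in[n]:\{i\}\in E(H)\},$$
which is a nonempty set.

**Definition 1.1** A *clique* of an $r$-graph is a nonempty vertex set containing no missing $r$-set. A *clique* of a $\{1,r\}$-hypergraph is a nonempty subset of $A$ containing no missing $r$-set. A clique is *maximal* if it lies in no larger clique, and *maximum* if no clique has more vertices.

Cliques with fewer than $r$ vertices are allowed. This convention does not affect the maximum cliques once some clique has at least $r$ vertices.

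The *feasible weightings* are the points of the simplex
$$S=\Big\{\vec x\in\mathbb R^n:\ x_i\ge0\text{ for all }i,\ \sum_{i=1}^n x_i=1\Big\}.$$
The *support* of $\vec x\in S$ is $\sigma(\vec x)=\{i:x_i>0\}$. The *characteristic vector* $\vec x^U$ of a nonempty set $U$ has weight $1/|U|$ on each vertex of $U$ and weight $0$ elsewhere. A *local (global) solution* of a minimization problem on $S$ is a local (global) minimizer relative to $S$. We write $1_P$ for the indicator of a statement $P$.

The study of cliques through optimization on $S$ begins with the following theorem.

**Theorem 1.1** (Motzkin and Straus (1965)) *For a graph $G$ whose maximum cliques have $t$ vertices, the maximum of $\sum_{\{i,j\}\in E(G)}x_ix_j$ on $S$ equals $\frac12(1-\frac1t)$.*

This program can have maximizers that are not characteristic vectors of cliques. Bomze (1997) removed them by adding a multiple of $\sum x_i^2$, and Hungerford and Rinaldi (2017) treated more general regularizing terms. For $r$-graphs, Rota Bulò and Pelillo considered the program
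$$\text{minimize}\quad \sum_{e\in\overline H^r}\prod_{i\in e}x_i+\tau\sum_{i=1}^n x_i^r\qquad\text{subject to}\quad\vec x\in S. \tag{1}$$

**Theorem 1.2** (Rota Bulò and Pelillo (2009)) *Suppose that $0<\tau\le\frac1{r(r-1)}$, and that $\tau<\frac12$ if $r=2$. For every $r$-graph $H$, the local (global) solutions of (1) are exactly the characteristic vectors of its maximal (maximum) cliques.*

Non-uniform versions of Theorem 1.1 were obtained by Gu et al. (2013) and Peng et al. (2016). Chang et al. (2016) carried program (1) over to a $\{1,r\}$-hypergraph $H$ in the form
$$\text{minimize}\quad f(\vec x)=\alpha\sum_{i\notin A}x_i+\beta\sum_{e\in\overline H^r}\prod_{i\in e}x_i+\tau\sum_{i=1}^n x_i^r\qquad\text{subject to}\quad\vec x\in S, \tag{2}$$
where
$$\tau>0,\qquad \alpha\ge\tau r,\qquad \beta\ge\tau r(r-1),\qquad\text{and }\beta>2\tau\text{ if }r=2. \tag{3}$$
Their main theorem (Theorem 1.3 of their paper) asserts that, under (3), the local (global) solutions of (2) are exactly the characteristic vectors of maximal (maximum) cliques. It also gives the minimum as $\tau t^{1-r}$, where $t$ is the order of a maximum clique. One of these implications is false.

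**Example 1.1** Take $n=3$, $r=2$, $E(H)=\{\{1\},\{2\},\{1,2\}\}$ and $(\alpha,\beta,\tau)=(2,5,1)$, so that (3) holds. For $\vec x\in S$ and $u=x_1+x_2$,
$$f(\vec x)=2(1-u)+5u(1-u)+(1-u)^2+x_1^2+x_2^2=3+u-4u^2+x_1^2+x_2^2 .$$
This exceeds $f(0,0,1)=3$ whenever $0<u<\frac14$. Thus $(0,0,1)$ is a strict local solution, although $\{3\}$ is not a clique.

The error occurs in Case 2 of the proof of Lemma 2.5 of Chang et al. (2016), where the $\beta$-term is left out of a partial derivative at a vertex outside the support. Their theorem therefore cannot be proved exactly as printed. Our first result contains all its other assertions under the original hypotheses, together with a corrected form of the false one.

**Theorem 1.3** *Let $H$ be a $\{1,r\}$-hypergraph and assume (3).*

(a) *The characteristic vector of every maximal clique is a strict local solution of (2).*

(b) *Every local solution of (2) whose support meets $A$ is the characteristic vector of a maximal clique. If $\beta\le(r-1)!\,\alpha$, then the support of every local solution meets $A$.*

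(c) *The global solutions of (2) are exactly the characteristic vectors of maximum cliques. If these cliques have order $t$, the minimum is $\tau t^{1-r}$.*

Our second result lists the remaining local solutions and shows that the bound on $\beta$ in (b) cannot be relaxed. For $j\notin U$, let $d_U(j)$ be the number of missing $r$-sets $e$ with $j\in e\subseteq U\cup\{j\}$.

**Theorem 1.4** *Assume (3).*

(a) *Let $H$ be a $\{1,r\}$-hypergraph, and let $\vec x\in S$ have support $U$ disjoint from $A$. Then $\vec x$ is a local solution of (2) if and only if $\vec x=\vec x^U$, the set $U$ contains no missing $r$-set, and*
$$\beta\, d_U(j)>\tau r+\alpha|U|^{r-1}1_{j\in A}\qquad\text{for all }j\notin U. \tag{4}$$

(b) *If $\beta>(r-1)!\,\alpha$, then some $\{1,r\}$-hypergraph has a local solution whose support is not a clique.*

The closest earlier proof is that of Chang et al. (2016), who credit their approach to Rota Bulò and Pelillo (2009). To exclude missing $r$-sets from the support, it perturbs two coordinates and distinguishes cases according to whether $\beta=\tau r(r-1)$ and whether the second-order term vanishes. The degenerate case needs a second perturbation and a third-order expansion of $f$. The converse rests on the second-order sufficient conditions for constrained minima.

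We take two ideas from that proof: the choice of the lightest vertices of a missing $r$-set, and the direction $(1,1,-2)$. The new step is to average over the three permutations of this direction. The linear terms then cancel and every missing $r$-set contributes with the same sign, so one inequality covers all $r\ge3$ and all admissible $\beta$. For the converse, the standard tangent-line bound for $z^r$ replaces the Hessian test. None of the results quoted above is used in the proofs.

## 2 Proofs of the main results

Throughout this section we assume (3), which implies $\beta>\tau r$. The partial derivatives of $f$ are
$$\partial_jf(\vec x)=\alpha1_{j\notin A}+\beta\sum_{j\in e\in\overline H^r}\ \prod_{i\in e\setminus\{j\}}x_i+\tau r x_j^{r-1}. \tag{5}$$
Every local solution $\vec x$ satisfies the usual first-order condition
$$\partial_jf(\vec x)\ge\partial_if(\vec x)\qquad\text{for all }i\in\sigma(\vec x),\ j\in[n], \tag{6}$$
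since otherwise moving a little weight from $i$ to $j$ would decrease $f$.

### 2.1 Proof of Theorem 1.3

**Lemma 2.1** *The support of a local solution of (2) contains no missing $r$-set.*

*Proof* Suppose that the support of a local solution $\vec x$ contains $e\in\overline H^r$. Relabel the vertices so that $e=\{1,\dots,r\}$ and $0<x_1\le\dots\le x_r$. Let $\varepsilon>0$ be small. We find feasible weightings within $O(\varepsilon)$ of $\vec x$ on which the average of $f$ is less than $f(\vec x)$. This contradicts local minimality.

For $r=2$, the average of $f$ at the two points $\vec x\pm\varepsilon(1,-1,0,\dots,0)$ is $f(\vec x)+(2\tau-\beta)\varepsilon^2<f(\vec x)$.

For $r\ge3$, form three feasible weightings by adding
$$\varepsilon(-2,1,1),\qquad\varepsilon(1,-2,1),\qquad\varepsilon(1,1,-2)$$
to $(x_1,x_2,x_3)$. For a polynomial $g$, let $\Delta g$ be its average at these three points minus $g(\vec x)$. For distinct $i,j\in\{1,2,3\}$, expansion gives
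$$\Delta x_i=0,\qquad \Delta(x_ix_j)=-\varepsilon^2,\qquad\Delta(x_1x_2x_3)=-(x_1+x_2+x_3)\varepsilon^2-2\varepsilon^3,$$
and, because $x_i>0$ and $\varepsilon$ is small,
$$\Delta(x_i^r)=r(r-1)x_i^{r-2}\varepsilon^2-2\binom r3x_i^{r-3}\varepsilon^3+O(\varepsilon^4)\le r(r-1)x_i^{r-2}\varepsilon^2 .$$
The other coordinates are fixed and nonnegative, so $\Delta g\le0$ for every product $g$ of distinct variables. In the first two sums of $f$ we may therefore discard all terms except that of $e$. With $q=x_4\cdots x_r$ (and $q=1$ if $r=3$), we obtain
$$\Delta f\le\varepsilon^2\sum_{i=1}^3\Big(\tau r(r-1)x_i^{r-2}-\beta qx_i\Big)-2\beta q\varepsilon^3<0,$$
since $\beta\ge\tau r(r-1)$ and $q\ge x_i^{r-3}>0$ for $i\le3$. ∎

**Lemma 2.2** *If $\vec x$ is a local solution of (2) with support $U$, then $\vec x=\vec x^U$, and either $U\subseteq A$ or $U\cap A=\emptyset$.*

*Proof* By Lemma 2.1 and (5),
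$$\partial_if(\vec x)=\alpha1_{i\notin A}+\tau rx_i^{r-1}\qquad\text{for }i\in U. \tag{7}$$
By (6), these numbers are all equal. They exceed $\alpha$ for $i\notin A$ and are at most $\tau r\le\alpha$ for $i\in A$. Hence $U\subseteq A$ or $U\cap A=\emptyset$. In either case (7) shows that the weights on $U$ are equal. ∎

**Lemma 2.3** *Let $U\subseteq[n]$ have $s\ge1$ vertices, and put $\theta=\tau rs^{1-r}$. Every $\vec y\in S$ other than $\vec x^U$ satisfies*
$$\theta\sum_{j\notin U}y_j+\tau\sum_{i=1}^ny_i^r>\tau s^{1-r}.$$

*Proof* By strict convexity, $\tau y_i^r\ge\tau s^{-r}+\theta(y_i-1/s)$, with equality only if $y_i=1/s$. Sum over $i\in U$ and use $\sum_{i\in U}y_i=1-\sum_{j\notin U}y_j$. At least one of the summed inequalities is strict, because $\vec y\ne\vec x^U$. ∎

*Proof of Theorem 1.3* Note that $f(\vec x^U)=\tau|U|^{1-r}$ for every clique $U$.

(a) Let $U$ be a maximal clique, let $s$ and $\theta$ be as in Lemma 2.3, and let $\vec y\in S$ be close to $\vec x^U$. To each $j\notin U$ we assign a term of the first two sums of $f(\vec y)$ that is at least $\theta y_j$.

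- If $j\notin A$, take $\alpha y_j$. This works because $\alpha\ge\tau r\ge\theta$.
- If $j\in A$, maximality gives a missing $r$-set $e$ with $e\setminus U=\{j\}$. Take its term. This works because $\beta\prod_{i\in e\setminus\{j\}}y_i$ is close to $\beta s^{1-r}>\theta$.

Different vertices receive different terms, and all terms are nonnegative. By Lemma 2.3, for $\vec y\ne\vec x^U$,
$$f(\vec y)\ge\theta\sum_{j\notin U}y_j+\tau\sum_{i=1}^ny_i^r>\tau s^{1-r}=f(\vec x^U).$$

(b) Let $\vec x$ be a local solution with support $U$, and fix $i\in U$. If $U$ meets $A$, then $U$ is a clique and $\vec x=\vec x^U$, by Lemmas 2.1 and 2.2. If $U\cup\{j\}$ were a larger clique, (5) would give $\partial_jf(\vec x)=0<\partial_if(\vec x)$, contrary to (6). So $U$ is maximal.

If $U\cap A=\emptyset$, choose $j\in A$. Then $x_j=0$, and (5)–(7) give
$$\alpha<\partial_if(\vec x)\le\partial_jf(\vec x)\le\beta\sum_{\substack{B\subseteq[n]\\|B|=r-1}}\prod_{k\in B}x_k\le\beta\,\frac{(x_1+\dots+x_n)^{r-1}}{(r-1)!}=\frac{\beta}{(r-1)!}.$$
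Thus this case cannot occur when $\beta\le(r-1)!\,\alpha$.

(c) A global solution exists by compactness. Let $\vec x$ be any one. Comparison with a maximum clique gives $f(\vec x)\le\tau t^{1-r}<\alpha$, so $\sigma(\vec x)$ meets $A$. By (b), $\vec x=\vec x^U$ for a clique $U$, and $\tau|U|^{1-r}\le\tau t^{1-r}$ forces $|U|=t$. Hence the minimum is $\tau t^{1-r}$, and every maximum clique attains it. ∎

### 2.2 Proof of Theorem 1.4

*Proof of Theorem 1.4* (a) By Lemmas 2.1 and 2.2, we may assume that $\vec x=\vec x^U$ and that $U$ contains no missing $r$-set. Put $s=|U|$ and $\theta=\tau rs^{1-r}$. Then $f(\vec x)=\alpha+\tau s^{1-r}$, and (4) can be written as
$$\beta d_U(j)s^{1-r}>\theta+\alpha1_{j\in A}\qquad\text{for all }j\notin U. \tag{8}$$

Suppose that (8) holds, and let $\vec y\in S\setminus\{\vec x\}$ be close to $\vec x$. For each $j\notin U$, the missing $r$-sets $e$ with $e\setminus U=\{j\}$ contribute at least $(\theta+\alpha1_{j\in A})y_j$ to $f(\vec y)$. Since $A$ is disjoint from $U$, adding the linear part of $f$ and applying Lemma 2.3 gives
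$$f(\vec y)\ge\alpha+\theta\sum_{j\notin U}y_j+\tau\sum_{i=1}^ny_i^r>f(\vec x).$$
So $\vec x$ is a strict local solution.

Conversely, let $\vec x$ be a local solution and let $j\notin U$. By (5)–(7),
$$\alpha1_{j\notin A}+\beta d_U(j)s^{1-r}\ge\alpha+\theta .$$
This is (8) with $\ge$ in place of $>$, so it remains to exclude equality. For $j\notin A$, equality would mean $\beta d_U(j)=\tau r$, which is impossible because $\beta>\tau r>0$ and $d_U(j)$ is an integer. For $j\in A$, equality would mean $\beta d_U(j)s^{1-r}=\alpha+\theta$. Then, for $0<\varepsilon<1$, the weighting $\vec y=(1-\varepsilon)\vec x+\varepsilon\vec x^{\{j\}}$ would satisfy
$$\begin{aligned}
f(\vec y)&=\alpha\big[1-\varepsilon+\varepsilon(1-\varepsilon)^{r-1}\big]+\tau s^{1-r}\big[(1-\varepsilon)^r+r\varepsilon(1-\varepsilon)^{r-1}\big]+\tau\varepsilon^r\\
&\le\alpha(1-\varepsilon^2)+\tau s^{1-r}+\tau\varepsilon^2<f(\vec x).
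\end{aligned}$$
Here the second bracket is at most $1$ by the binomial theorem, and the last step uses $\alpha>\tau$. This contradicts local minimality.

(b) Since $\binom s{r-1}/s^{r-1}\to1/(r-1)!$ as $s\to\infty$, there is an $s\ge r$ with
$$\beta\binom s{r-1}>\tau r+\alpha s^{r-1}.$$
Take disjoint sets $A$ and $U$ of sizes $r$ and $s$. Let $H$ have vertex set $A\cup U$, and let its edges be the singletons of $A$, the set $A$ itself, and all $r$-subsets of $U$. Every $j\in A$ has $d_U(j)=\binom s{r-1}$, so (4) holds. By (a), $\vec x^U$ is a local solution. Its support is not a clique, as it is disjoint from $A$. ∎

## 3 Remarks

The proof of Theorem 1.3 does not use the existence of an edge of size $r$, and it also yields Theorem 1.2. Given an $r$-graph, add all singletons as edges and take $\beta=1$ and $\alpha=\max\{1,\tau r\}$. Then (2) becomes (1), and $\beta\le(r-1)!\,\alpha$.

For $r\ge3$, the smallest admissible value $\beta=\tau r(r-1)$ satisfies $\beta\le(r-1)\alpha\le(r-1)!\,\alpha$. With this choice, the full local correspondence holds for every admissible $\alpha$.

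Chang et al. (2016) derive their Turán density bound for complete $\{1,r\}$-hypergraphs from the minimum value of (2) alone. By Theorem 1.3(c), that bound is unaffected by the exceptional local solutions. Their separate statement on $\{r_1,r_2\}$-hypergraphs is not considered here.

## References

Bomze IM (1997) Evolution towards the maximum clique. J Glob Optim 10:143–164

Chang Y, Peng Y, Yao Y (2016) Connection between a class of polynomial optimization problems and maximum cliques of non-uniform hypergraphs. J Comb Optim, doi:10.1007/s10878-014-9798-x (published online 2014)

Gu R, Li X, Peng Y, Shi Y (2013) Some Motzkin–Straus type results for non-uniform hypergraphs. arXiv:1310.8442

Hungerford JT, Rinaldi F (2017) A general regularized continuous formulation for the maximum clique problem. arXiv:1709.02486

Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of Turán. Can J Math 17:533–540

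Peng Y, Peng H, Tang Q, Zhao C (2016) An extension of the Motzkin–Straus theorem to non-uniform hypergraphs and its applications. Discrete Appl Math 200:170–175

Rota Bulò S, Pelillo M (2009) A generalization of the Motzkin–Straus theorem to hypergraphs. Optim Lett 3:287–295
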